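# The Price of Ensembling Away Double Descent: ReLU Random Features Down to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging independently initialized networks is known to attenuate the peak of the double descent curve. We determine how many networks this takes, for ridgeless regression with ReLU random features. The $N$ training inputs are fixed, high-dimensional and well conditioned, and the labels have bounded mean square. We prove one formula for the test error of an ensemble, valid for every width $N\le P\le CN$ and every ensemble size $K$ polynomial in $N$.

For non-degenerate problems, the formula gives three regimes. When $P\ge N+2$, the ensemble reaches the error of the kernel limit if and only if $K\gg N/(P-N-1)$. When $P=N+1$, it needs $K\gg N\log N$. When $P=N$, averaging has no effect at leading order: the error is of order $N$, and its limit law is the same for all $K$. Weighting each network by the inverse squared norm of its readout removes this obstruction. The weighted ensemble obeys the error law of a single network of width $N-1+K(P-N+1)$, and reaches the kernel limit at the threshold once $K\gg N$.

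## 1 Introduction

Large neural networks fit their training data exactly and still generalize. As their size grows, the test error often rises to a peak at the *interpolation threshold*, where exact fitting first becomes possible, and then falls again [2]. Geiger et al. [3] observed that averaging independently initialized networks flattens this peak.

D'Ascoli, Refinetti, Biroli and Krzakala [1] explained the observation in the random features (RF) model, a standard model of lazy learning. Their replica computation attributes the peak to two variances, and predicts that an ensemble of $K$ networks divides their divergent part by $K$. An infinite ensemble should therefore have no peak, and its error should equal that of the kernel limit at all widths beyond the threshold.

That computation sends the number of samples $N$ to infinity first, with $K$, the ridge and the ratio $P/N$ held fixed. It does not say whether the peak of interpolating networks can be averaged away, or at what cost. At the peak, a single network has an error of order $N$, so $K$ must grow with $N$. Two new difficulties then appear. The center of the predictions must be located to precision $o(1)$, although they fluctuate on the scale $\sqrt N$. Also, the ensemble contains initializations of probability $1/K$, which no limit theorem for a typical network describes. We address both.

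**Contributions.** We study ridgeless ReLU random features on fixed data satisfying the two assumptions of Section 2, with $N\le P\le CN$ and $K$ polynomial in $N$.

- We obtain the asymptotic test error of the ensemble on this whole range (Theorem 1). At a fixed ratio $P/N>1$, it reduces to the plateau and the $1/K$ law of [1].
- We show that this law changes at $P=N+1$ and fails at $P=N$ (Corollary 3). The cause is a small fraction of bad initializations, whose probability we compute to relative error $o(1)$ on every polynomial scale (Theorem 2).
- We show that the plateau nevertheless extends to the threshold itself. A reweighting that needs no extra data attains it, and gives an explicit exchange rate between ensembling and overparametrization.

**Related work.** The RF model is due to Rahimi and Recht [4]. Mei and Montanari [5] computed its test error, and [6] treats deterministic data with a ridge. Ensembles of fixed size were analyzed further in [7, 8] and compared with wider models in [9]. For Gaussian process features, Jacot et al. [10] related the average predictor to kernel regression. In that Gaussian model, the chi-squared variables below arise from classical Wishart identities. Dern et al. [11] argue that infinite overparametrized ensembles coincide with the kernel predictor for general features; we do not use that statement. Weighting by inverse variances is classical, and [12] uses determinant weights to debias averages of inverses. We know of no earlier sharp result on the ensemble size needed for nonlinear features when $P-N$ is bounded.

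On the random matrix side, Tao and Vu [13] proved universality of the least singular value for independent entries. We borrow their reduction to a small, nearly Gaussian matrix. Sah, Sahasrabudhe and Sawhney [14] obtained the sharp lower tail by comparing very small scales with a scale where universality is available; see [15] for linear images of such matrices. We follow that strategy, but our entries are dependent, and we make the comparison with a flow on the neurons. Central limit theorems for delocalized combinations of features go back to [16]. Anisotropic local laws for dependent coordinates appear in [17, 18]. The version that we need at the origin is proved with the interpolation of Cheng and Montanari [19].

## 2 Model

Let $\sigma(t)=\max(t,0)$. An RF network is
$$\hat f(x)=\sum_{i=1}^P a_i\,\sigma(\theta_i\cdot x),\qquad \theta_i\sim\mathcal N(0,I_D)\ \text{independent}.$$
The training inputs $x_1,\dots,x_N$ are the rows of $X\in\mathbb R^{N\times D}$, and the labels form $y\in\mathbb R^N$. The readout $a$ is the least squares solution of minimum norm, that is, the limit of ridge regression as the ridge vanishes.

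Given a test distribution $\pi$ and a target $f_*$, the test error is $\mathcal R(f)=\|f-f_*\|^2$. Norms and inner products of functions are those of $L^2(\pi)$. The data are deterministic, and all probabilities refer to the initialization. Fix a constant $C_0$.

**Assumption 1.** The $x_\mu$ are unit vectors, and $\|X\|_{\rm op}\le C_0$. The matrix with entries $(x_\mu\cdot x_{\mu'})^2$ has least eigenvalue at least $1/C_0$. The labels satisfy $0<|y|^2\le C_0N$.

**Assumption 2.** We have $\int|x|^2d\pi\le C_0$, $\ \|\int xx^\top d\pi\|_{\rm op}\le C_0/N$ and $\|f_*\|\le C_0$.

Assumption 1 forces $D\ge N/C_0^2$. No relation between $y$ and $f_*$ is required. Both assumptions hold with probability tending to one for the Gaussian inputs and noisy linear teacher of [1], after a rescaling that leaves the interpolator unchanged (Appendix F).

We train $K$ independently initialized networks $\hat f_k$, with readouts $a^{(k)}$, on the same data. The *uniform* and *weighted* ensembles are
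$$F_K=\frac1K\sum_{k=1}^K\hat f_k,\qquad \widetilde F_K=\frac{\sum_k|a^{(k)}|^{-2}\hat f_k}{\sum_k|a^{(k)}|^{-2}}.$$

## 3 Analytical results

**Decomposition of the predictor.** Let $\mathsf k(x,x')=\mathbb E\,\sigma(\theta\cdot x)\sigma(\theta\cdot x')$, and let $\Omega$ be its Gram matrix on the training inputs. The kernel limit and its error are
$$f_\infty(x)=\mathsf k(x,X)\Omega^{-1}y,\qquad \mathcal R_\infty=\mathcal R(f_\infty).$$
Subtracting from a feature its own kernel interpolant leaves
$$\psi_\theta(x)=\sigma(\theta\cdot x)-\mathsf k(x,X)\Omega^{-1}\sigma(X\theta).$$
Let $\Sigma=\mathbb E\,\psi_\theta\otimes\psi_\theta$, an operator on $L^2(\pi)$, and set
$$Y=y^\top\Omega^{-1}y,\qquad V=\frac YN\operatorname{Tr}\Sigma,\qquad \nu=P-N+1 .$$
The quantities $V$ and $\mathcal R_\infty$ are bounded, and depend on neither $P$ nor $K$. An interpolating network satisfies the identity
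$$\hat f=f_\infty+\frac{\sqrt Y}{\rho}\,G,\qquad \rho=\frac{\sqrt Y}{|a|},\qquad G=\sum_i\hat a_i\psi_{\theta_i},\qquad \hat a=\frac a{|a|}.\tag{1}$$

**Main result.** We write $o_{\mathbb P}(1)$ for a term tending to zero in probability as $N\to\infty$.

**Theorem 1.** *Fix $C_0$ and $L$. Consider any sequence of problems satisfying Assumptions 1 and 2, with $N\le P\le C_0N$ and $1\le K\le N^L$. Each of the following formulas holds under a suitable coupling of the networks with independent chi-squared variables $Z_1,\dots,Z_K$ having $\nu$ degrees of freedom:*
$$\mathcal R(F_K)=\mathcal R_\infty+\big(V+o_{\mathbb P}(1)\big)\frac N{K^2}\sum_{k=1}^K\frac1{Z_k}+o_{\mathbb P}(1),\tag{2}$$
$$\mathcal R(\widetilde F_K)=\mathcal R_\infty+\big(V+o_{\mathbb P}(1)\big)\frac N{Z_1+\dots+Z_K}+o_{\mathbb P}(1).\tag{3}$$

For $\nu\le2$, the sum in (2) is governed by rare networks. The next theorem describes them. Here $\chi_\nu$ denotes the square root of a chi-squared variable with $\nu$ degrees of freedom.

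**Theorem 2.** *Suppose Assumption 1 holds and $P\in\{N,N+1\}$. There is $c_1>0$ such that, for every fixed $L$ and uniformly in $\varepsilon\ge N^{-L}$,*
$$\mathbb P\big(|a|\ge\sqrt Y/\varepsilon\big)=\big(1+O(N^{-c_1})\big)\,\mathbb P(\chi_\nu\le\varepsilon).$$

The proofs are in the appendices and have four steps.

1. *Adding neurons one at a time.* A martingale argument determines $\rho$ and $\|G\|$ when $\nu$ is at least a small power of $N$ (Appendix B).
2. *Reduction to a small Gaussian matrix.* For smaller $\nu$, we identify the typical behavior of $(\rho,G)$ at a polynomial rate (Appendix C).
3. *Scale invariance of rare events.* Moving $\nu$ neurons along a linear flow extends this information to events of polynomially small probability (Appendix D).
4. *Summing over the ensemble.* The function $G$ has norm of order one, but its component in any fixed direction is of order $N^{-1/2}$. We locate the center of the ensemble by estimating one direction at a time (Appendix E).

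## 4 Analysis of the plateau and the peak

Call a sequence of problems *non-degenerate* if $V$ is bounded away from zero. This is the case in the setting of [1].

**Corollary 3.** *In the setting of Theorem 1, assume non-degeneracy.*

*(i) If $P\ge N+2$ and $K(P-N)\to\infty$, then*
$$\mathcal R(F_K)=\mathcal R_\infty+(1+o_{\mathbb P}(1))\frac{NV}{K(P-N-1)}+o_{\mathbb P}(1).$$

*(ii) If $P=N+1$ and $K\to\infty$, then*
$$\mathcal R(F_K)=\mathcal R_\infty+(1+o_{\mathbb P}(1))\frac{NV\log K}{2K}+o_{\mathbb P}(1).$$

*(iii) If $P=N$, then $\mathcal R(F_K)/(NV)$ converges in law to $1/\chi_1^2$, for every sequence $K\le N^L$.*

*Proof.* For $\nu\ge3$, the variables $(\nu-2)/Z_k$ have mean one and are bounded in $L^{5/4}$ uniformly in $\nu$. They tend to one as $\nu\to\infty$. The law of large numbers in (2) gives (i).

For $\nu=2$, we have $\mathbb P(1/Z_k>t)\sim1/(2t)$. The weak law with truncation gives $\sum_k1/Z_k=(\frac12+o_{\mathbb P}(1))K\log K$.

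For $\nu=1$, the law of $1/Z_k$ is the Lévy law, which is strictly stable of index $1/2$. Hence $K^{-2}\sum_k1/Z_k$ has the law of $1/Z_1$. ∎

**Overparametrized regime.** At a fixed ratio $P/N>1$, the excess over $\mathcal R_\infty$ is asymptotically $V/[K(P/N-1)]$. This has the features found in [1]: a plateau, a factor $1/K$, and a simple pole at the threshold. Since we condition on the data, $\mathcal R_\infty$ collects their bias, their sampling variance and the irreducible part of their noise variance.

**Interpolation threshold.** If $K$ and $\nu$ both stay bounded, (2) and (3) are of order $N$. Together with the above, this gives necessary and sufficient conditions for the excess error to vanish in probability, for non-degenerate problems and polynomial $K$:

| Width | Uniform ensemble | Weighted ensemble |
|---|---|---|
| $P=N$ | never | $K\gg N$ |
| $P=N+1$ | $K\gg N\log N$ | $K\gg N$ |
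| $P\ge N+2$ | $K\gg N/(P-N-1)$ | $K\gg N/(P-N+1)$ |

The first row does not contradict [1], where the ridge stays positive as $N\to\infty$. It shows that the suppression of the peak depends on that order of limits.

**Intuition.** The event $\rho\le\varepsilon$ requires $\nu$ scalar quantities to be small at once, so its probability is of order $\varepsilon^\nu$. At $P=N$, the worst of $K$ networks therefore deviates from $f_\infty$ about $K$ times more than a typical one. This cancels its weight $1/K$ in the average.

## 5 On the effect of weighting

**The plateau reaches the threshold.** The norm of the readout identifies the bad networks. Take $f_*=f_\infty$ in (3). For $P=N$ and $N\ll K\le N^L$, we get $\|\widetilde F_K-f_\infty\|\to0$ in probability. In a non-degenerate problem, a typical member of this ensemble lies at distance of order $\sqrt N$ from $f_\infty$. This makes precise, for interpolators, the conclusion of [1] that the bias plays no part in the peak.

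**Ensembling vs. overparametrization.** The sum in (3) is chi-squared with $K\nu$ degrees of freedom. Thus (3) is the single-network formula at the width
$$P_{\rm eff}=N-1+K(P-N+1).$$
Each additional member costs $P$ features and contributes only $P-N+1$ of them. At the threshold, a whole new network is worth one extra neuron.

**Scope.** Our statements on the test error hold in probability or in law, and we do not claim convergence of its expectation. We do not treat $P<N$, superpolynomial $K$, or training of the first layer.

## References

[1] S. d'Ascoli, M. Refinetti, G. Biroli, F. Krzakala. Double trouble in double descent: bias and variance(s) in the lazy regime. ICML, 2020. arXiv:2003.01054.

[2] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. PNAS, 2019.

[3] M. Geiger et al. Scaling description of generalization with number of parameters in deep learning. J. Stat. Mech., 2020.

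[4] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[5] S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. Comm. Pure Appl. Math., 2022.

[6] H. Latourelle-Vigeant, E. Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194.

[7] B. Adlam, J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. NeurIPS, 2020.

[8] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance & ensemble of learners. ICML, 2022.

[9] B. Ruben, W. Tong, H. Chaudhry, C. Pehlevan. No free lunch from random feature ensembles. Preprint, 2024.

[10] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.

[11] N. Dern, J. Cunningham, G. Pleiss. Theoretical limitations of ensembles in the age of overparameterization. ICML, 2025.

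[12] M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

[13] T. Tao, V. Vu. Random matrices: the distribution of the smallest singular values. Geom. Funct. Anal., 2010.

[14] A. Sah, J. Sahasrabudhe, M. Sawhney. On the Spielman–Teng conjecture. Geom. Funct. Anal., 2025.

[15] C. Häggblom. Ultra-hard-edge universality under deterministic preconditioning. arXiv:2610.31143.

[16] S. Goldt et al. The Gaussian equivalence of generative models for learning with shallow neural networks. MSML, 2021. H. Hu, Y. Lu. Universality laws for high-dimensional learning with random features. IEEE Trans. Inf. Theory, 2023.

[17] Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

[18] R. Ma, T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

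[19] C. Cheng, A. Montanari. Dimension free ridge regression. Ann. Statist., 2024.

[20] J. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*, 2015.

[21] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus.* Cambridge University Press, 2012.

## Appendix A. Toolkit

### A.1 Conventions

Constants $c,C$ may depend on $C_0$. An event is *negligible* if its probability is $O(N^{-q})$ for every $q$. Its complement then holds *with overwhelming probability* (w.o.p.). We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le N^\delta B$ w.o.p. for every $\delta>0$.

All bounds are uniform in deterministic parameters, so they apply conditionally on independent randomness. They survive polynomial union bounds. They also pass to expectations, since the variables that we integrate have polynomially bounded moments.

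We use Gaussian concentration, and the Gaussian Poincaré inequality $\|F-\mathbb EF\|_{L^q}\le C_q\|\nabla F\|_{L^q}$ for $q\ge2$. Let $z$ be a $C$-Lipschitz function of a standard Gaussian vector, with values in a Hilbert space, and let $\mathsf S=\mathbb E\,z\otimes z$. Applying the inequality to $\langle z,Az\rangle$ and then to $|Az|$ gives, for $A\succeq0$,
$$\big\|\langle z,Az\rangle-\operatorname{Tr}\mathsf SA\big\|_{L^q}\le C_q\big(\sqrt{\|A\|\operatorname{Tr}\mathsf SA}+\|A\|\big).\tag{4}$$
Such a vector is *admissible* if it lies in $\mathbb R^n$, with $N/2\le n\le2N$, and $\mathsf S=I$.

### A.2 The features

Let $w(\theta)=\Omega^{-1/2}\sigma(X\theta)$. Let $W$ have columns $w_i=w(\theta_i)$, and define $\Psi:\mathbb R^P\to L^2(\pi)$ by $\Psi b=\sum_ib_i\psi_{\theta_i}$.

**Lemma 4.** *We have $\Omega\succeq cI$, the vector $w$ is admissible, and $\mathbb E\,w\otimes\psi_\theta=0$. The map $\theta\mapsto\psi_\theta$ is $C/\sqrt N$-Lipschitz. Moreover*
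$$\|\Sigma\|\le C/N,\qquad \operatorname{Tr}\Sigma+\|f_\infty\|+Y/N\le C,\qquad \|\Psi\|\le C\ \text{ w.o.p.}$$
*For $x\ne0$, the function $\theta\mapsto\psi_\theta(x)/|x|$ is $C$-Lipschitz, with second moment at most $1/2$.*

*Proof.* Keeping the second Hermite component of $\sigma$ gives
$$\Omega\succeq\operatorname{Cov}\sigma(X\theta)\succeq\tfrac1{4\pi}\big((x_\mu\cdot x_{\mu'})^2\big)_{\mu,\mu'}\succeq cI.\tag{5}$$
So $w$ is admissible and $Y\le CN$.

The variable $\psi_\theta(x)$ is the residual of the $L^2$ projection of $\sigma(\theta\cdot x)$ on the coordinates of $w$. This gives the orthogonality, the second moment bound and $\operatorname{Tr}\Sigma\le C$. The coefficient vector of that projection has norm at most $|x|$, which gives the last Lipschitz bound.

Fix $g$ with $\|g\|=1$. By Assumption 2, the function $F(\theta)=\int\sigma(\theta\cdot x)g(x)\,d\pi$ is $C/\sqrt N$-Lipschitz with bounded mean. The function $N^{-1}\sum_\mu\sigma(\theta\cdot x_\mu)$ is also $C/\sqrt N$-Lipschitz, and its mean is a positive absolute constant. By the Poincaré inequality, $F$ is within $C/\sqrt N$ in $L^2$ of a multiple of it.

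Hence the projection residual $\langle\psi_\theta,g\rangle=F-\beta_g\cdot\sigma(X\theta)$ has $L^2$ norm at most $C/\sqrt N$. This bounds $\|\Sigma\|$. It also gives $\operatorname{Var}(\beta_g\cdot\sigma(X\theta))\le C/N$, so $|\beta_g|\le C/\sqrt N$ by (5). The Lipschitz bound on $\psi_\theta$ follows, and so does $|\langle f_\infty,g\rangle|=|\beta_g\cdot y|\le C$.

Finally, for a unit $b$, the variable $\|\Psi b\|$ is $C/\sqrt N$-Lipschitz in $(\theta_i)_i$. Its second moment is at most $\operatorname{Tr}\Sigma+P\|\Sigma\|\le C$. Gaussian concentration and a net of size $5^P$ bound $\|\Psi\|$. ∎

### A.3 Null spaces

**Lemma 5.** *Let $N^\delta\le d\le n$. Then $n-d$ independent copies of an admissible vector are linearly independent w.o.p. The projection $\Pi_d$ on their orthogonal complement satisfies, for every deterministic $b$,*
$$|\Pi_db|^2=\frac dn|b|^2\big(1+O_\prec(d^{-1/2})\big).$$

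*Proof.* Suppose the complement has dimension $j>d$, and reveal a new copy $z$. By (4), $|\Pi_jz|^2=j+O_\prec(\sqrt j)$, so the dimension drops by one. With $\xi_j=\langle z,\Pi_jb\rangle/|\Pi_jb|$,
$$\log\frac{|\Pi_{j-1}b|^2}{|\Pi_jb|^2}=\log\Big(1-\frac{\xi_j^2}{|\Pi_jz|^2}\Big)=-\frac1j-\frac{\xi_j^2-1}{j}+O_\prec(j^{-3/2}).$$
The $\xi_j^2-1$ are martingale differences with bounded moments. Sum over $j$ and apply Burkholder's inequality. ∎

### A.4 A flow on one neuron

Write $\odot$ for the entrywise product, and $\sigma'=\mathbf 1_{(0,\infty)}$.

**Lemma 6.** *Let $|b|_\infty,|b'|_\infty\le N^{-1/2}$. Let $s:\mathbb R\to\mathbb R$ be $C$-Lipschitz with $|s(0)|\le C$, and put*
$$\Gamma(\theta)=\big\langle X^\top(b\odot\sigma'(X\theta)),\,X^\top(b'\odot s(X\theta))\big\rangle .$$
*Then $\sup_{|\theta'-\theta|\le1/N}|\Gamma(\theta')-\mathbb E\Gamma|\prec N^{-1/8}$.*

*Proof.* Let $\eta=N^{-1/4}$. Define $\Gamma_\eta$ by replacing $\sigma'$ with its linear interpolation on $[-\eta,\eta]$. Since $|b'\odot s(X\theta)|\prec1$, we have $|\nabla\Gamma_\eta|\prec N^{-1/2}/\eta=\eta$. Hence $\Gamma_\eta-\mathbb E\Gamma_\eta\prec\eta$.

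Also $|\Gamma-\Gamma_\eta|\prec\sqrt{q(\theta)}$, where $q(\theta)=N^{-1}\sum_\mu(2-|x_\mu\cdot\theta|/\eta)_+$. The function $q$ has mean and Lipschitz constant $O(\eta)$, so $q\prec\eta$. The bounds on $q$ and $\nabla\Gamma_\eta$ persist in the ball of radius $1/N$ around $\theta$. ∎

Call a unit vector $v\in\mathbb R^N$ *spread* if $|\Omega^{-1/2}v|_\infty+|\langle v,\mathbb Ew\rangle|\le N^{-1/2+1/200}$.

**Lemma 7.** *Let $v$ be spread and $\tau=N^{-\delta}$. There is a symmetric matrix $M$ such that $\theta^t=e^{tM}\theta$ has the following properties for $|t|\le\tau$.*

*(a) The density of $\theta^t$ relative to $\theta$ is bounded in $L^2$ and equals $1+O_\prec(\tau)$.*

*(b) $\sup_t|\theta^t-\theta|\prec\tau$.*

*(c) W.o.p., $\frac d{dt}\langle v,w(\theta^t)\rangle=1+O(N^{-1/9})$ for almost every $t$.*

*Consequently, for every interval $I$ and fixed $L$,*
$$\mathbb P(\langle v,w\rangle\in I)\prec|I|+N^{-L}.\tag{6}$$

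*Proof.* Let $b=\Omega^{-1/2}v$, so that $|b|\le C$. The variance of $\langle v,w\rangle=b\cdot\sigma(X\theta)$ tends to one, so the Poincaré inequality gives $|b|\ge c$. Take $b'=b$ and $s(t)=t$ in the definition of $\Gamma$. By Assumption 1,
$$\mathbb E\Gamma=\frac1{\sqrt{2\pi}}\sum_{\mu,\mu'}b_\mu b_{\mu'}(x_\mu\cdot x_{\mu'})^2\ge c.$$
Set $M=X^\top\operatorname{diag}(b)X/\mathbb E\Gamma$. Then $\|M\|_{\rm HS}\le C$, so $|M\theta|\prec1$, which gives (b).

The logarithm of the density is $t(\theta^\top M\theta-\operatorname{Tr}M)+O(t^2|M\theta|^2)$. Since $\|tM\|_{\rm HS}\to0$, this gives (a).

The derivative in (c) equals $\Gamma(\theta^t)/\mathbb E\Gamma$. By (a), Lemma 6 applies at each point of a grid of times with mesh $N^{-2}$. The supremum in that lemma covers the intermediate times. After rescaling $b$, the error is $O_\prec(N^{1/100-1/8})$, which proves (c).

Finally, (a) gives $\mathbb P(\langle v,w(\theta)\rangle\in I)\le2\,\mathbb P(\langle v,w(\theta^t)\rangle\in I)$ up to a negligible term. Averaging over $|t|\le\tau$ and using (c) bounds this by $C|I|/\tau$ plus a negligible term. Since $\delta$ is arbitrary, (6) follows. ∎

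By Lemma 5 with $d=\lfloor N^{1/200}\rfloor$, w.o.p. every unit vector orthogonal to $w_1,\dots,w_{N-d}$ is spread. By (6), each of the next $d$ columns then increases the rank w.o.p. So $W$ has rank $N$ and the network interpolates, w.o.p. On the exceptional event we set $\rho=1$ and $\hat a=0$.

Let $e=\Omega^{-1/2}y/\sqrt Y$, a unit vector, and let
$$E=\{b\in\mathbb R^P:Wb\in\mathbb Re\}.$$
Then $\dim E=\nu$, and $\rho$ is the maximum of $\langle e,Wb\rangle$ over unit $b\in E$. The maximum is attained at $\hat a$. Equivalently, $\rho^{-2}=e^\top(WW^\top)^{-1}e$.

## Appendix B. Away from the threshold

**Lemma 8.** *For independent copies $z_i$ of an admissible vector, and $N^\delta\le r\le CN$, we have $\sum_{i\le n+r}z_iz_i^\top\succeq c\,(r^2/N)\,I$ w.o.p.*

*Proof.* Let $\lambda=\gamma r^2/N$, with $\gamma$ a small constant, and let $R=(\sum_{i\le n}z_iz_i^\top+\lambda)^{-1}$. Let $R^{(i)}$ omit $z_i$. The Sherman–Morrison formula gives
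$$\lambda\operatorname{Tr}R=\sum_{i\le n}\big(1+z_i^\top R^{(i)}z_i\big)^{-1}.$$
By (4), $z_i^\top R^{(i)}z_i\ge\frac12\operatorname{Tr}R-N^{\delta/2}/\lambda$ w.o.p. Hence
$$\lambda\operatorname{Tr}R\le\max(4N^{\delta/2},2\sqrt{n\lambda})\le C\sqrt\gamma\,r.$$

Let $\mathcal U$ be the set of unit $u$ with $\sum_{i\le n}\langle z_i,u\rangle^2\le\lambda$. It lies in the ellipsoid $u^\top R^{-1}u\le2\lambda$. Apply Mendelson's small-ball inequality [20, Proposition 5.1] to the other $r$ vectors. It states that, with probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in\mathcal U}\Big(\sum_{i>n}\langle z_i,u\rangle^2\Big)^{1/2}\ge\frac{q\sqrt r-t}4-2\,\mathbb E\sup_{u\in\mathcal U}\Big\langle u,r^{-1/2}\sum_{i>n}\epsilon_iz_i\Big\rangle .$$
Here the $\epsilon_i$ are random signs, and $q=\inf_{|u|=1}\mathbb P(|\langle z,u\rangle|\ge\frac12)$.

The Paley–Zygmund inequality gives $q\ge c$. The expectation is at most $\sqrt{2\lambda\operatorname{Tr}R}$. Take $t=q\sqrt r/2$ and $\gamma$ small. The right side then exceeds $\sqrt\lambda$, so the least eigenvalue is at least $\lambda$. ∎

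In the next lemma, either $t=0$ and $w\in\mathbb R^n$ is any admissible vector, or $t\in[0,1]$ and $w=w(\theta)$. On $\mathbb R^n\oplus L^2(\pi)$, put
$$z=(w,\sqrt{tN}\,\psi_\theta),\qquad \mathsf S=I\oplus tN\Sigma,\qquad \Lambda=0\oplus NI.$$
By Lemma 4, $z$ is $C$-Lipschitz, its second moment is $\mathsf S$, and $\|\mathsf S\|\le C$.

**Lemma 9.** *Take $P=n+r$ copies of $z$, with $N^\delta\le r\le CN$. Let $\kappa>0$ solve $\kappa\big(1+t\operatorname{Tr}\Sigma(I+\kappa t\Sigma)^{-1}\big)=r$. Then, for every deterministic $u$,*
$$\Big\langle u,\Big(\sum_iz_i\otimes z_i+\Lambda\Big)^{-1}u\Big\rangle=\big(1+O_\prec(r^{-1/2})\big)\big\langle u,(\kappa\mathsf S+\Lambda)^{-1}u\big\rangle .$$

*Proof.* Starting from $\ell_0=\kappa$, define
$$R_j=\Big(\sum_{i\le j}z_i\otimes z_i+\ell_j\mathsf S+\Lambda\Big)^{-1},\qquad T_j=1+\operatorname{Tr}\mathsf SR_j,\qquad \ell_{j+1}=\ell_j-1/T_j .$$
The equation for $\kappa$ says that $T_0=P/\kappa$, which is of order $N/r$. Put $s_j=P-j+r$. Fix $0<\delta'<\delta/2$, and stop at the first $j$ with $|T_j/T_0-1|>N^{\delta'}/s_j$. Up to that time,
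$$\ell_j=\big(P-j+O(N^{\delta'}\log N)\big)/T_0.\tag{7}$$

*Norm bound.* Let $R^\circ$ be $R_j$ with $\ell_{j+1}$ in place of $\ell_j$. Before stopping, both operators are positive with norm at most $CT_0/s_j$. For $P-j\ge r/2$, this follows from (7) and the term $\ell_j\mathsf S+\Lambda$ alone.

For $P-j<r/2$, apply Lemma 8 and the bound $\|\Psi\|\le C$ to the first $n+\lfloor r/2\rfloor$ copies. We also stop if these overwhelming events fail. For those copies,
$$|W^\top u_1+\sqrt{tN}\,\Psi^*u_2|^2+N\|u_2\|^2\ge c\big(|W^\top u_1|^2+N\|u_2\|^2\big)\ge c\,\frac{r^2}N\,|u|^2 .$$
By (7), a negative value of $\ell_j$ or $\ell_{j+1}$ is too small to affect this bound.

*One step.* Write $s=s_j$ and $T^\circ=1+\operatorname{Tr}\mathsf SR^\circ=T_j(1+O(1/s))$. For $B\succeq0$, let $\beta=\operatorname{Tr}BR^\circ\mathsf SR^\circ$. The resolvent identity and the Sherman–Morrison formula give
$$\operatorname{Tr}BR_{j+1}-\operatorname{Tr}BR_j=\frac{\beta}{T^\circ}\big(1+O(1/s)\big)-\frac{\beta+\Delta_1}{T^\circ+\Delta_2}.$$
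Here $\Delta_1$ and $\Delta_2$ are the centered quadratic forms of $z_{j+1}$ with operators $R^\circ BR^\circ$ and $R^\circ$. By (4), $\Delta_2=O(T_0s^{-1/2})$ in every conditional $L^q$.

For $B=\mathsf S$, we have $\beta\le CT_0^2/s$, and (4) gives $\Delta_1=O(T_0^2s^{-3/2})$. Therefore
$$T_{j+1}-T_j=-\frac{\Delta_1}{T^\circ}+\frac{\beta\Delta_2}{(T^\circ)^2}+O_\prec(T_0s^{-2}).$$
The first two terms are martingale differences of size $T_0s^{-3/2}$. Burkholder's inequality gives $|T_j/T_0-1|\prec1/s_j$ up to and including the stopping time. So w.o.p. we never stop, and $|\ell_P|\prec1/T_0$.

For $B=u\otimes u$, both $\beta$ and $\Delta_1$ are $O(T_0\langle u,R_ju\rangle/s)$. The increment of $\log\langle u,R_ju\rangle$ is thus a martingale difference of size $1/s$, plus $O_\prec(s^{-3/2})$. These increments sum to $O_\prec(r^{-1/2})$. Finally, by the norm bound, removing $\ell_P\mathsf S$ changes $\langle u,R_Pu\rangle$ by a factor $1+O_\prec(1/r)$. ∎

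A *probe* is a $C$-Lipschitz map $h:\mathbb R^D\to\mathbb R^m$, with $m\le2$, $\mathbb E|h|^2\le C$ and $\mathbb E\,hw^\top=0$. We set $H=\sum_i\hat a_ih(\theta_i)$. Lemma 4 supplies probes for which
$$H=\sqrt N\,\langle G,g\rangle\quad(\|g\|=1),\qquad\text{or}\qquad H=\big(G(x)/|x|,\,G(x')/|x'|\big).\tag{8}$$
With an independent $\gamma\sim\mathcal N(0,I_m)$, put $\tilde h=(I+\mathbb Ehh^\top)^{-1/2}(h+\gamma)$. Then $(w,\tilde h)$ is admissible. The vector $\sum_i\hat a_i\gamma_i$ is standard Gaussian and independent of the neurons.

**Proposition 10.** *(a) For $N\le P\le C_0N$, we have $\rho^2\prec\nu$ and $|H|^2\prec\nu$. The projection $\Pi_E$ on $E$ satisfies $(\Pi_E)_{ii}\prec\nu/N$.*

*(b) If also $\nu\ge N^\delta$, then*
$$\rho^2=\nu\big(1+O_\prec(\nu^{-1/2})\big),\qquad |H|\prec1,\qquad \|G\|^2=\operatorname{Tr}\Sigma+O_\prec(\nu^{-1/4}).$$

*Proof.* (a) Take at most $n+\nu$ copies $z_i$ of an admissible vector, and a deterministic line in $\mathbb R^n$. Add copies until the surplus is $\nu+\lceil N^\delta\rceil$, and apply Lemma 9 with $t=0$. Since $\delta$ is arbitrary, we get
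$$\Big|\sum_ib_iz_i\Big|^2\prec\nu|b|^2,\quad\text{simultaneously for all $b$ such that }\sum_ib_iz_i\text{ lies on that line.}$$
Applied to $w$ and $\mathbb Re$, this bounds $\rho$.

Let $w'$ be the projection of $w$ on $e^\perp$, so that $\sum_jb_jw'_j=0$ for $b\in E$. Applied to $w'$ extended by one coordinate of $\tilde h$, the estimate bounds $H$. Applied to $(w'_j)_{j\ne i}$ and the independent line $\mathbb Rw'_i$, it gives $b_i^2|w'_i|^2\prec\nu|b|^2$ on $E$. By (4), $|w_i'|^2\ge N/2$ w.o.p.

(b) The first claim is Lemma 9 with $t=0$ and $u=e$.

For the second, we may take $m=1$. Let $R$ be the inverse of $\sum_i(w_i,\tilde h_i)(w_i,\tilde h_i)^\top$, and let $e'$ be the last coordinate vector. Block inversion gives
$$\rho^{-1}\sum_i\hat a_i\tilde h_i=-\langle e,Re'\rangle/\langle e',Re'\rangle.$$
By Lemma 9 and polarization, this is $O_\prec(\nu^{-1/2})$.

For the third, the left side of Lemma 9 at $u=(e,0)$ equals
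$$q(t)=\min\{|b|^2+t\|\Psi b\|^2:Wb=e\}.$$
Write $b=\hat a/\rho+b'$ with $b'\in\ker W$. Since $\hat a\perp\ker W$ and $\|\Psi\|\le C$, we get $q(t)/q(0)=1+t\|G\|^2+O(t^2)$. Since $\kappa\|\Sigma\|\le C$, Lemma 9 gives $q(t)/q(0)=1+t\operatorname{Tr}\Sigma+O(t^2)+O_\prec(\nu^{-1/2})$. Take $t=\nu^{-1/4}$. ∎

## Appendix C. Typical networks near the threshold

**Proposition 11.** *There is $c_0\in(0,1)$ such that the following hold for $\nu\le N^{c_0}$.*

*(a) One can couple $\rho$ with $\chi_\nu$ so that $\mathbb P(|\rho-\chi_\nu|>N^{-c_0})\le CN^{-c_0}$.*

*(b) Let $h$ be a probe, and let $\mathsf g\sim\mathcal N(0,\mathbb Ehh^\top)$. For a monomial $q$ of degree at most four and a bounded Lipschitz function $f$,*
$$\big|\mathbb E f(\rho)q(H)-\mathbb Ef(\chi_\nu)\,\mathbb Eq(\mathsf g)\big|\le CN^{-c_0}(\|f\|_\infty+\operatorname{Lip}f).$$

*(c) $\mathbb E(\|G\|^2-\operatorname{Tr}\Sigma)^2\le CN^{-c_0}$.*

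*Proof.* Let $d=\lfloor N^{1/200}\rfloor$ and $J=\lfloor d^{1/4}\rfloor$. We choose $c_0$ so that $N^{c_0}\le J^{1/100}$. Append $J$ independent standard Gaussian coordinates to $(w,\tilde h)$. This gives an admissible vector $z$ in dimension $n=N+m+J$.

Let $\mathcal F=\mathbb Re\oplus\mathbb R^{m+J}$ and $\iota(b)=\sum_ib_iz_i$. Then
$$\mathcal L:=\iota(E)=\mathcal F\cap\operatorname{span}(z_1,\dots,z_P).$$
We first show that $\mathcal L$ is close to a uniformly distributed $\nu$-dimensional subspace of $\mathcal F$. Distances between subspaces are operator norm distances between their projections.

*Step 1: a small Gaussian matrix.* Condition on the first $n-d$ copies, and let $v_1,\dots,v_d$ be an orthonormal basis of their complement. By Lemma 5, every $v_j$ has inner product $O_\prec(\sqrt{d/N})$ with any deterministic bounded vector. Apply this to $\mathbb Ez$, to the last $m+J$ coordinate vectors, and to the columns of $\Omega^{-1/2}$. It follows that $\langle v_j,z\rangle$ is within $O_\prec(d/\sqrt N)$ in $L^2$ of
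$$U_j=b_j\cdot\big(\sigma(X\theta)-\mathbb E\sigma(X\theta)\big),\qquad\text{where } |b_j|_\infty\prec\sqrt{d/N}.$$

We use the Malliavin–Stein bound [21, Theorem 6.1.1]. For centered Gaussian functionals with square-integrable gradients, it gives
$$W_1\big(U,\mathcal N(0,I_d)\big)\le\sqrt d\,\Big(\sum_{j,l}\mathbb E(\Gamma_{jl}-\delta_{jl})^2\Big)^{1/2},\qquad \Gamma_{jl}=\langle\nabla U_j,-\nabla\mathsf L^{-1}U_l\rangle .$$
Here $W_1$ is the Wasserstein distance, $\mathsf L$ is the Ornstein–Uhlenbeck generator, and $\mathbb E\Gamma_{jl}=\mathbb EU_jU_l$.

By Mehler's formula, $\Gamma_{jl}$ has the form in Lemma 6, with
$$s(t)=\int_0^1\mathbb P\big(ut+\sqrt{1-u^2}\,g>0\big)\,du,\qquad g\sim\mathcal N(0,1).$$
This function is bounded and Lipschitz. So $\Gamma_{jl}-\delta_{jl}\prec dN^{-1/8}$.

There remain $r=P-n+d\le d$ copies. Let $\Xi$ be the $d\times r$ matrix of their coordinates in the basis $(v_j)$. By the above and Markov's inequality, we can couple $\Xi$ with a standard Gaussian matrix $\Xi'$, independent of the first $n-d$ copies, so that $\|\Xi-\Xi'\|\le d^{-10}$ with probability $1-O(1/d)$.

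*Step 2: the subspace.* Define $B:\mathcal F\to\mathbb R^d$ by $Bx=\sqrt{n/d}\,(\langle v_j,x\rangle)_j$. Lemma 5 and polarization give $\|B^\top B-I\|\prec Jd^{-1/2}\le1/J$. We have $\mathcal L=B^{-1}(\operatorname{range}\Xi)$. Put $\mathcal L'=B^{-1}(\operatorname{range}\Xi')$.

By rotation invariance, $B\mathcal L'$ is a uniform $\nu$-dimensional subspace of $B\mathcal F$. So $\mathcal L'$ is within $O_\prec(1/J)$ of a uniform subspace of $\mathcal F$.

With probability $1-O(1/d)$, we have $\|\Xi'\|\le d$, and both $\Xi'$ and its projection on $(B\mathcal F)^\perp$ have least singular value at least $d^{-2}$. The map $(x,\alpha)\mapsto Bx-\Xi'\alpha$ then has a right inverse of norm $O(d^3)$, and $|\alpha|\le Cd^2|x|$ on its kernel. Replacing $\Xi'$ by $\Xi$ moves this kernel by $O(d^{-7})$. Hence $\mathcal L$ is within $O(d^{-5})$ of $\mathcal L'$.

*Step 3: reading off $\rho$ and $H$.* Let $A\in\mathbb R^{P\times\nu}$ be a uniformly random orthonormal basis of $E$. The last $J$ rows of $\iota A$ are standard Gaussian. Its first $1+m$ rows have norm $O_\prec(\sqrt\nu)$, by the proof of Proposition 10(a).

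So $\iota A/\sqrt J$ differs from its polar factor by right multiplication with $I+O_\prec(\sqrt{\nu/J})$. That factor is a uniformly random orthonormal basis of $\mathcal L$. A uniform basis of a uniform subspace is the polar factor of a standard Gaussian matrix.

By Step 2, outside an event of probability $O(1/d)$, the first $1+m$ rows of $\iota A$ are therefore within $O_\prec(\nu/\sqrt J)$ of independent vectors $g_0,\dots,g_m\sim\mathcal N(0,I_\nu)$.

The first row is $e^\top WA$. Its norm is $\rho$, and $\hat a=A(e^\top WA)^\top/\rho$. Exclude also the event $|g_0|\le J^{-1/4}$, which has probability $O(J^{-1/4})$. Then
$$\Big(\rho,\ \sum_i\hat a_i\tilde h_i\Big)=\Big(|g_0|,\ \big(g_j\cdot g_0/|g_0|\big)_{1\le j\le m}\Big)+O_\prec(\nu^{3/2}J^{-1/4}).$$
The two components on the right are independent, with the laws of $\chi_\nu$ and $\mathcal N(0,I_m)$. This proves (a).

Proposition 10(a) controls the excluded events, so (b) holds with $h+\gamma$ in place of $h$. To remove $\gamma$, apply this to the polynomial $\tilde q$ defined by $\mathbb E\,\tilde q(\cdot+\gamma)=q$.

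For (c), apply (b) to the second probe in (8) and integrate over $x,x'$. Wick's formula gives $\mathbb E(\|G\|^2-\operatorname{Tr}\Sigma)^2=2\operatorname{Tr}\Sigma^2+O(N^{-c_0})$, and $\operatorname{Tr}\Sigma^2\le C/N$. ∎

## Appendix D. Rare networks

Let $u_0(G)=\min\big(1,\big|\|G\|-\sqrt{\operatorname{Tr}\Sigma}\big|\big)$. This function is 1-Lipschitz. By Proposition 11(c), $\mathbb Eu_0(G)\le CN^{-c_0/4}$.

**Proposition 12.** *Fix $L$. The following hold uniformly in $\varepsilon\ge N^{-L}$.*

*(a) $\mathbb P(\rho\le\varepsilon)\prec\varepsilon^{\min(\nu,3)}$.*

*(b) For $\nu\le2$, with $c_1>0$ independent of $L$,*
$$\mathbb P(\rho\le\varepsilon)=\big(1+O(N^{-c_1})\big)\mathbb P(\chi_\nu\le\varepsilon),\qquad \mathbb E\big[u_0(G)\mathbf 1_{\rho\le\varepsilon}\big]=O(N^{-c_1})\,\mathbb P(\chi_\nu\le\varepsilon).$$

The first formula in (b) is Theorem 2. It does not involve the test distribution, which we may take to be a point mass at the origin.

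*Proof.* Adding neurons can only increase $\rho$, so we assume $\nu\le3$. For $u\in\{1,u_0\}$, set $m_u(\varepsilon)=\mathbb E[u(G)\mathbf 1_{\rho\le\varepsilon}]$. Negligible events contribute less than $\varepsilon^\nu$ times any negative power of $N$, and we omit them. Fix a small $\delta>0$. Constants in exponents do not depend on $\delta$ or $L$.

*Step 1: isolating $\nu$ neurons.* Write $W=(W_0,W_S)$, where $S$ indexes the last $\nu$ columns. Let $v$ be a unit normal to the $N-1$ columns of $W_0$, and put
$$\eta=\langle v,e\rangle,\qquad \xi=W_S^\top v,\qquad \zeta=\xi/\eta .$$
By Lemma 5, $v$ is spread w.o.p. and $\eta\prec N^{-1/2}$. If $\eta\ne0$, the columns of
$$A=\begin{pmatrix}W_0^+(e\zeta^\top-W_S)\\ I_\nu\end{pmatrix}$$
form a basis of $E$, and $WA=e\zeta^\top$. With $B=A^\top A$, it follows that
$$\rho^2=\zeta^\top B^{-1}\zeta,\qquad \hat a=AB^{-1}\zeta/\rho,\qquad (\Pi_E)_{SS}=B^{-1}.\tag{9}$$
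If $\eta=0$, then $(\Pi_E)_{SS}$ is singular, and all weights below are set to zero.

By the Cauchy–Binet formula, the principal minors of $\Pi_E$ of size $\nu$ sum to one. By Proposition 10(a), every corresponding submatrix has norm $O_\prec(1/N)$. Those with an eigenvalue below $N^{-1-\delta}$ therefore contribute $O_\prec(N^{-\delta})$ to the sum.

Let $\varphi(x)=\min(1,(2-x)_+)$, and define
$$\varpi(B)=\binom P\nu\frac{\varphi(N^{-1-\delta}\|B\|)\,\varphi(N^{1-\delta}\|B^{-1}\|)}{\det B},\qquad \mathcal I=\varpi(B)\,u(G)\,\mathbf 1_{\rho\le\varepsilon}.$$
Since the neurons are exchangeable,
$$m_u(\varepsilon)=\mathbb E\,\mathcal I+O_\prec(N^{-\delta})\,m_1(\varepsilon).\tag{10}$$

*Step 2: the upper bound.* We have $\varpi\le CN^{\nu\delta}$. Where $\mathcal I\ne0$, (9) gives $|\zeta|\le2\varepsilon N^{(1+\delta)/2}$, and so $|\xi|\le\varepsilon N^\delta$. Given the first $N-1$ neurons, the coordinates of $\xi$ are independent and satisfy (6). Hence
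$$\mathbb E[\mathcal I\mid\theta_1,\dots,\theta_{N-1}]\prec N^{2\nu\delta}\varepsilon^\nu.\tag{11}$$
Take $u=1$ in (10) and absorb the last term. Since $\delta$ is arbitrary, (a) follows. The argument applies to every deterministic unit vector $e$.

*Step 3: discarding ill-conditioned $W_0$.* From now on $\nu\le2$. Let $T=N^{5\delta}$. We claim that
$$\|W_0^+\|\le T\sqrt N,\qquad |W_0^+e|\le T^3\tag{12}$$
outside an event of probability $O_\prec(1/T)$.

Let $\overline W$ consist of the first $N$ columns of $W$. By (a) with $\nu=1$, we have $\mathbb P(|\overline W^{-1}e'|>T/4)\prec1/T$ for every unit $e'$. An independent standard Gaussian vector $g$ satisfies $|\overline W^{-1}g|\ge\frac12\|\overline W^{-1}\|_{\rm HS}$ with conditional probability at least $c$. Therefore $\mathbb P(\|\overline W^{-1}\|_{\rm HS}>T\sqrt N)\prec1/T$.

The first $N-1$ rows of $\overline W^{-1}$ form a left inverse of $W_0$. So $\|W_0^+\|_{\rm HS}\le\|\overline W^{-1}\|_{\rm HS}$, which gives the first bound in (12).

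For $b=\overline W^{-1}e$, we have $W_0^+e=(b_i)_{i<N}+b_NW_0^+w_N$. Proposition 10(a) gives $|b_N|\prec|b|/\sqrt N$, and (4) gives $|W_0^+w_N|\prec\|W_0^+\|_{\rm HS}$. This proves the second bound.

The event (12) depends only on the first $N-1$ neurons. By (11), its complement contributes $O_\prec(N^{-\delta}\varepsilon^\nu)$ to $\mathbb E\mathcal I$. We restrict to (12).

*Step 4: scale invariance.* Let $\tau=N^{-c_0/40}$, and suppose $\varepsilon\le\tau^2$. Move the last $\nu$ neurons along the flow of Lemma 7 for $v$, with times $t\in[-\tau,\tau]^\nu$. By Lemma 7(a) and (11),
$$\mathbb E\mathcal I=(2\tau)^{-\nu}\,\mathbb E\int\mathcal I(t)\,dt+O(N^{C\delta}\tau\varepsilon^\nu).\tag{13}$$

We now freeze everything except $\xi$. Let $A_0$ be the matrix $A$ at time zero with the term $e\zeta^\top$ deleted, and let $B_0=A_0^\top A_0$. For $\xi\in\mathbb R^\nu$, define $\rho_0(\xi)$ and $\hat a_0(\xi)$ by (9), with $A_0,B_0$ in place of $A,B$. With $\Psi$ taken at time zero, put
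$$\mathcal I_0(\xi)=\varpi(B_0)\,u\big(\Psi\hat a_0(\xi)\big)\,\mathbf 1_{\rho_0(\xi)\le\varepsilon}.$$
The functions $\rho_0$ and $\hat a_0$ are positively homogeneous of degrees one and zero. Hence
$$\int_{\mathbb R^\nu}\mathcal I_0(\xi)\,d\xi=\varepsilon^\nu\mathcal J,$$
where $\mathcal J\le N^{C\delta}$ does not depend on $\varepsilon$.

Suppose that $\mathcal I(t)$ or $\mathcal I_0(\xi(t))$ is nonzero. Then $|\zeta(t)|\le2\varepsilon N^{(1+\delta)/2}$. By (12) and Lemma 7(b),
$$\|A(t)-A_0\|\le T^3|\zeta(t)|+T\sqrt N\,\|W_S(t)-W_S(0)\|\le N^{1/2+C\delta}\tau .$$
On the support of $\varpi$, the singular values of $A$ lie between $cN^{(1-\delta)/2}$ and $CN^{(1+\delta)/2}$. So the three quantities
$$\rho(t)/\rho_0(\xi(t))-1,\qquad \hat a(t)-\hat a_0(\xi(t)),\qquad \varpi(B(t))-\varpi(B_0)$$
are $O(N^{C\delta}\tau)$. By Lemma 4, the same holds for $G(t)-\Psi\hat a_0(\xi(t))$.

Thus the two integrands differ by $O(N^{C\delta}\tau)$, except on the shell $\rho_0/\varepsilon=1+O(N^{C\delta}\tau)$. That shell has volume $O(N^{C\delta}\tau\varepsilon^\nu)$. Both integrands are at most $N^{C\delta}$, and both vanish for $|\xi|>\varepsilon N^\delta$.

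By Lemma 7(c), the map $t\mapsto\xi(t)$ acts coordinatewise, with slopes $1+O(\tau)$. Changing variables gives
$$\int\mathcal I(t)\,dt=\varepsilon^\nu\Big[\mathcal J\,\mathbf 1_{|\xi(0)|_\infty\le\tau}+O(N^{C\delta}\tau)\,\mathbf 1_{|\xi(0)|_\infty\le2\tau}+O(N^{C\delta})\,\mathbf 1_{\left||\xi(0)|_\infty-\tau\right|\le N^{C\delta}\tau^2}\Big].$$
By (6), the last two events have probabilities $O_\prec(\tau^\nu)$ and $O(N^{C\delta}\tau^{\nu+1})$. Choose $\delta$ so small that all the errors $N^{C\delta}\tau$ are at most $N^{-\delta}$. Then (10), (13) and part (a) give
$$m_u(\varepsilon)=\varepsilon^\nu\big(\lambda_u+O(N^{-\delta/2})\big),\qquad N^{-L}\le\varepsilon\le\tau^2,\tag{14}$$
where $\lambda_u$ does not depend on $\varepsilon$.

*Step 5: identifying the constant.* Proposition 11 gives, for every $\varepsilon$,
$$m_1(\varepsilon)=\mathbb P(\chi_\nu\le\varepsilon)+O(N^{-c_0}),\qquad m_{u_0}(\varepsilon)\le CN^{-c_0/4}.$$
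Since $\tau^{2\nu}\ge N^{-c_0/10}$, this proves (b) for $\varepsilon\ge\tau^2$. At $\varepsilon=\tau^2$, it determines $\lambda_1$ and $\lambda_{u_0}$ up to a negative power of $N$. Since $\mathbb P(\chi_\nu\le\varepsilon)$ is a constant times $\varepsilon^\nu(1+O(\varepsilon^2))$, (14) extends (b) to the remaining $\varepsilon$. ∎

## Appendix E. Computation of the ensemble error

We prove Theorem 1. Let $p=0$ for $F=F_K$, and $p=2$ for $F=\widetilde F_K$. All $K$ networks interpolate w.o.p., so (1) gives
$$F-f_\infty=\sqrt Y\,\frac{\sum_k\omega_kG_k}{\sum_k\rho_k^p},\qquad \omega_k=\rho_k^{p-1}.\tag{15}$$

Fix $0<\delta<\min(c_1/2,1/10)$. For $p=0$, cap $\omega_k$ at $1/\varepsilon_K$, where $\varepsilon_K=K^{-1/\min(\nu,3)}N^{-\delta}$. By Proposition 12(a), with probability tending to one this changes none of the $\omega_k$. The same is true of the $Z_k^{-1/2}$. Set
$$S=\sum_kZ_k^{p-1},\qquad S_*=\begin{cases}K\nu,&p=2,\\ K/\nu,&p=0,\ \nu\ge3,\\ K^{2/\nu},&p=0,\ \nu\le2.\end{cases}$$
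In each case $S_*/S=O_{\mathbb P}(1)$. In the second case this follows from the Cauchy–Schwarz inequality, and in the third from the largest term of $S$.

### E.1 Diagonal terms

We construct couplings, independently over $k$, for which
$$\sum_k\omega_k^2=(1+o_{\mathbb P}(1))S,\qquad \sum_k\omega_k^2\,\big|\|G_k\|^2-\operatorname{Tr}\Sigma\big|=o_{\mathbb P}(S),\qquad K\,\mathbb E\omega^2\prec N^\delta S_*.\tag{16}$$

*Case $\nu>N^{c_0/10}$.* Any coupling works, by Proposition 10(b) and the concentration of $Z_k$.

*Case $\nu\le N^{c_0/10}$, with $p=2$ or $\nu\ge3$.* Use the coupling of Proposition 11(a). Let $\omega_Z$ be the weight computed from $\sqrt Z$ in place of $\rho$. For $p=2$ we have $\omega^2\prec\nu$. For $p=0$, Proposition 12(a) gives $\mathbb E\omega^3\prec1$. The same bounds hold for $\omega_Z$.

Hölder's inequality, Proposition 11 and the bound $\|G\|\le\|\Psi\|$ now give
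$$\mathbb E|\omega^2-\omega_Z^2|+\mathbb E\,\omega^2\big|\|G\|^2-\operatorname{Tr}\Sigma\big|\prec\nu N^{-c_0/3}.$$
The right side is smaller than $1/\nu$ by a power of $N$, and (16) follows.

*Case $p=0$, $\nu\le2$.* Use the quantile coupling and Proposition 12(b). For every fixed $M$, we get $\rho_k^2/Z_k\to1$ uniformly on $2N^{-L-1}\le\sqrt{Z_k}\le M$. Moreover $\rho_k\ge M/2$ when $\sqrt{Z_k}>M$. With probability tending to one, no $\sqrt{Z_k}$ is below $2N^{-L-1}$.

Hence $\sum_k\omega_k^2=(1+o(1))S+O(K/M^2)$. Letting $M\to\infty$ proves the first claim.

For the other two, write $\omega^2=\int_{\varepsilon_K}^\infty2\varepsilon^{-3}\mathbf 1_{\rho\le\varepsilon}\,d\varepsilon$. Proposition 12(b) gives
$$K\,\mathbb E\omega^2\prec N^\delta S_*,\qquad K\,\mathbb E\,\omega^2u_0(G)\prec N^{\delta-c_1}S_*.$$
Since $\big|\|G\|^2-\operatorname{Tr}\Sigma\big|\le Cu_0(G)$ w.o.p., this proves (16).

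### E.2 The center

Let $\bar G=\mathbb E\,\omega G$. We claim that
$$\sqrt N\,\|\bar G\|\prec1\ \text{ if }(p,\nu)=(0,1),\qquad \sqrt N\,\|\bar G\|=o(\nu^{p/2})\ \text{ otherwise}.\tag{17}$$
By duality, it suffices to bound $\mathbb E\,\omega H$ uniformly over the probes $H=\sqrt N\langle G,g\rangle$ in (8).

If $(p,\nu)=(0,1)$, then $|H|\prec1$, and $\mathbb E\omega\prec1$ by Proposition 12(a). If $\nu>N^{c_0/10}$, then $\omega H\prec\nu^{(p-1)/2}$ by Proposition 10(b).

In the remaining cases, let $f(\rho)=\min(\omega,N^{c_0/4})$. Its Lipschitz constant is at most $N^{c_0/2}$. Proposition 11(b) gives $|\mathbb Ef(\rho)H|\le CN^{-c_0/2}$. For $p=2$, we have $\omega=f(\rho)$ w.o.p. For $p=0$ and $\nu\ge2$, Propositions 10(a) and 12(a) give
$$\mathbb E\,(\omega-f(\rho))|H|\prec\sqrt\nu\int_{N^{c_0/4}}^\infty t^{-2}\,dt\le N^{-c_0/5}.$$
This proves (17).

### E.3 Off-diagonal terms

Let $Q=\mathbb E\,\omega^2G\otimes G$. In all cases, Proposition 10 gives $\langle G,g\rangle^2\prec N^{-1/2}$ for unit $g$. Therefore
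$$\|Q\|\prec N^{-1/2}\,\mathbb E\omega^2,\qquad \operatorname{Tr}Q\prec\mathbb E\omega^2.$$
The variables $D_k=\omega_kG_k-\bar G$ are independent and centered, with covariance at most $Q$. Thus
$$\mathbb E\Big(\sum_{k\ne l}\langle D_k,D_l\rangle\Big)^2\le2K^2\|Q\|\operatorname{Tr}Q,\qquad \mathbb E\Big\langle\sum_kD_k,g\Big\rangle^2\le K\|Q\|\,\|g\|^2.$$
By (16), the first sum is $o_{\mathbb P}(S)$. The second is $o_{\mathbb P}(\sqrt S)$ for any deterministic $g$ of bounded norm, including the direction of $\bar G$. Expanding the square gives
$$\Big\|\sum_k\omega_kG_k\Big\|^2=\big(\operatorname{Tr}\Sigma+o_{\mathbb P}(1)\big)S+O(K^2\|\bar G\|^2),$$
$$\Big\langle\sum_k\omega_kG_k,\ f_\infty-f_*\Big\rangle=o_{\mathbb P}(\sqrt S)+O(K\|\bar G\|).$$

Insert these in (15). We have $Y\le CN$ and $Y\operatorname{Tr}\Sigma=NV$. By (16), $\sum_k\rho_k^p=(1+o_{\mathbb P}(1))\sum_kZ_k^{p/2}$, and $K\nu^{p/2}$ divided by this sum is $O_{\mathbb P}(1)$.

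If $(p,\nu)=(0,1)$, then (17) gives $K^2\|\bar G\|^2=o_{\mathbb P}(S)$. Otherwise, (17) shows that the terms in $\bar G$ contribute $o_{\mathbb P}(1)$ after normalization. With $\mathcal M=NS/(\sum_kZ_k^{p/2})^2$, we obtain
$$\|F-f_\infty\|^2=(V+o_{\mathbb P}(1))\mathcal M+o_{\mathbb P}(1),\qquad \langle F-f_\infty,f_\infty-f_*\rangle=o_{\mathbb P}(1+\mathcal M).$$
Expanding $\mathcal R(F)$ around $f_\infty$ gives (2) for $p=0$ and (3) for $p=2$. ∎

## Appendix F. Gaussian data

In [1], the inputs are $X_\mu\sim\mathcal N(0,I_D)$, and $N/D$ is bounded above and below. The labels are $\langle\beta,X_\mu\rangle$ plus Gaussian noise. The signal and noise levels are fixed and not both zero.

Since $\sigma$ is homogeneous, we may set $x_\mu=X_\mu/|X_\mu|$ and multiply each label by $\sqrt D/|X_\mu|$. This does not change the interpolator. Take $\pi=\mathcal N(0,I_D/D)$ and $f_*(x)=\sqrt D\langle\beta,x\rangle$. Assumption 2 is then immediate. The bounds on $\|X\|_{\rm op}$ and $|y|$ hold with probability tending to one, by standard Gaussian estimates.

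For the remaining condition, write
$$\big((x_\mu\cdot x_{\mu'})^2\big)_{\mu,\mu'}=(1-1/D)I+\mathbf 1\mathbf 1^\top/D+\Delta,$$
where $\Delta$ has zero diagonal. On the sphere, the kernel $(x\cdot x')^2-1/D$ has the single nonzero eigenvalue $2/(D(D+2))$, with multiplicity less than $D^2$. Its fourth moment is $O(D^{-4})$. Separating the cycles with four distinct indices gives
$$\mathbb E\operatorname{Tr}\Delta^4=O(N^4D^{-6}+N^3D^{-4})\to0.$$
So Assumption 1 holds with probability tending to one.

The same argument applies to the training inputs together with a normalized test point $x$. By (5) for these $N+1$ points, $\mathbb E_\theta\psi_\theta(x)^2\ge c|x|^2$ with probability tending to one. Hence $\operatorname{Tr}\Sigma\ge c$ with probability tending to one.

Finally, let $y^\circ$ be $y$ with its empirical mean subtracted. The variable $y^\circ\cdot\sigma(X\theta)$ is centered, so the Poincaré inequality gives $y^{\circ\top}\Omega y^\circ\le C|y^\circ|^2$. By the Cauchy–Schwarz inequality,
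$$Y\ge\frac{(y\cdot y^\circ)^2}{y^{\circ\top}\Omega y^\circ}\ge c|y^\circ|^2\ge cN$$
with probability tending to one. Thus $V$ is bounded away from zero, and the problem is non-degenerate.
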